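# Entropy-Regularized Natural Policy Gradient with Fresh Samples Is Not Minimax Optimal: Tight Sample Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized natural policy gradient (NPG) methods converge quickly when policies are evaluated exactly. Their sample efficiency is less well understood. For a discounted Markov decision process with effective horizon $H=1/(1-\gamma)$, Cen, Cheng, Chen, Wei and Chi showed that soft policy iteration, with each policy evaluated on a freshly sampled empirical model, needs at most $\widetilde O(H^8/\epsilon^2)$ samples per state-action pair. They asked whether entropy-regularized NPG can reach the minimax rate $H^3/\epsilon^2$.

This paper determines the sample complexity of the fresh-sample scheme up to logarithmic factors. For soft policy iteration it is $H^6/\epsilon^2$. Multiplying the learning rate by $\beta\in[1/H,1]$ lowers it to $\beta H^6/\epsilon^2$. No admissible learning rate, regularization parameter or batch size improves on $H^5/\epsilon^2$, so the optimally tuned method is worse than the minimax rate by a factor $H^2$. The upper bounds hold for the last iterate. The lower bounds hold for all iterates simultaneously, on a single MDP with two actions.

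## 1 Introduction

Natural policy gradient (NPG) methods (Kakade, 2002) alternate between evaluating a policy and reweighting its actions by their estimated values. With entropy regularization, they are the tabular prototypes of trust region policy optimization (Schulman et al., 2015) and soft actor-critic (Haarnoja et al., 2018). In the simplest sample-based implementation, each iteration collects a batch of data, evaluates the current policy on it, and discards it. We study how much data this implementation needs.

### 1.1 Background and motivation

Write $H=1/(1-\gamma)$. Cen et al. (2022) proved that entropy-regularized NPG converges linearly and tolerates bounded evaluation errors. Their Remark 1 applies this theory to model-based evaluation with fresh samples from a generative model. For soft policy iteration (SPI), which is NPG with its largest admissible learning rate, it gives $\widetilde O(H^8/\epsilon^2)$ samples per state-action pair. The minimax rate is $\widetilde\Theta(H^3/\epsilon^2)$ (Azar et al., 2013; Agarwal et al., 2020), and the remark leaves open whether NPG attains it.

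If one batch is reused in every iteration, NPG is simply a planner for a single empirical model, and the theory of plug-in estimators applies. With fresh batches, one expects to lose a factor $H$ for the number of iterations. It has not been clear whether the other four powers of $H$ belong to the algorithm or to its analysis.

### 1.2 This paper

**Settings.** We consider the update

$$\pi_{t+1}(a|s)\ \propto\ \pi_t(a|s)^{1-\beta}\exp\big(\lambda\widehat Q_t(s,a)\big),\qquad \beta:=\frac{\eta\tau}{1-\gamma}\in(0,1],\quad \lambda:=\frac{\eta}{1-\gamma}.\tag{1}$$

Here $\eta$ is the learning rate and $\tau$ is the regularization parameter. The estimate $\widehat Q_t$ is the soft Q-function of $\pi_t$ in an empirical model built from $N$ new samples per state-action pair. SPI is the case $\beta=1$.

**Our contributions.**

- **The exponent of SPI is six.** Up to logarithmic factors, $H^6/\epsilon^2$ samples per pair are necessary and sufficient.
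- **Smaller learning rates save exactly one factor of $H$.** For $\beta\in[1/H,1]$, the complexity is $\widetilde\Theta(\beta H^6/\epsilon^2)$. The error bound of Cen et al. leads to $\widetilde O(H^8/(\beta^3\epsilon^2))$, which ranks the learning rates in the opposite order.
- **Tuning cannot give minimax optimality.** Every choice of $\tau$, $\beta$ and $N$ needs $\Omega(H^5/\epsilon^2)$ samples per pair. Subject to a mild minimum batch size, so does every predetermined schedule of these parameters, including unregularized NPG.

**Comparisons with prior art.** Table 1 summarizes the bounds. The closest result in spirit is that of Li et al. (2024), who showed that Q-learning needs $H^4/\epsilon^2$ samples per pair. For policy iteration and its relatives, earlier lower bounds concern the iteration count under exact evaluation (Johnson et al., 2023) or adversarially chosen errors (Bertsekas and Tsitsiklis, 1996). We know of no earlier sample lower bound that separates NPG from the minimax rate.

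| paper | method | samples per pair | type |
|---|---|---|---|
| Azar et al. (2013); Agarwal et al. (2020) | best possible | $H^3/\epsilon^2$ | tight |
| Li et al. (2024) | Q-learning | $H^4/\epsilon^2$ | tight |
| Johnson et al. (2023) | policy mirror descent, fresh rollouts | $H^8/\epsilon^2$ | upper |
| Cen et al. (2022) | (1) with $\beta=1$ | $H^8/\epsilon^2$ | upper |
| **this work** | (1) with $\beta\in[1/H,1]$ | $\beta H^6/\epsilon^2$ | tight |
| **this work** | (1), optimally tuned | $H^5/\epsilon^2$ | tight |

*Table 1: Sample complexities with a generative model, omitting logarithmic factors. The Q-learning bound concerns estimation of $Q^\star$.*

### 1.3 Other related works

For exact evaluation, see Agarwal et al. (2021), Liu et al. (2024) and Nanda and Chen (2026). Lan (2023) and Xiao (2022) gave sample complexity upper bounds for policy mirror descent, and Chen et al. (2026) analyzed a regularized version with a one-step temporal-difference critic. Barua and Khodadadian (2026) report a nearly minimax-optimal guarantee for NPG in the finite-horizon setting, which we do not treat.

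Kozuno et al. (2022) proved that mirror descent value iteration is nearly minimax optimal for small $\epsilon$. That method also draws fresh samples, but it performs one Bellman backup per iteration and carries its value estimate forward. Our lower bound separates it from NPG with complete policy evaluation.

### 1.4 Notation

For functions $V$ on states and $u$ on state-action pairs, let
$$(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad \langle\pi,u\rangle(s)=\sum_a\pi(a|s)u(s,a),\qquad P_\pi V=\langle\pi,PV\rangle .$$
The value of $\pi$ under reward $u$ is $\mathcal R_\pi u:=(I-\gamma P_\pi)^{-1}\langle\pi,u\rangle$. The vector of statewise Kullback–Leibler divergences is $\mathsf{KL}(\pi\|\pi')$. Inequalities, products and absolute values are entrywise, and $\|\cdot\|$ is the sup norm. The symbols $c,C,c_i,C_i$ denote positive universal constants.

## 2 Model and algorithms

### 2.1 Problem settings

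An MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$, known rewards $r\in[0,1]$, and a discount factor $\gamma\in(0,1)$. As in the hard instance of Li et al. (2024), a state may offer only a nonempty subset of $\mathcal A$.

The soft value functions of a policy $\pi$ solve
$$Q^\pi_\tau=r+\gamma PV_\tau^\pi,\qquad V_\tau^\pi=\langle\pi,Q_\tau^\pi-\tau\log\pi\rangle .$$
We write $\pi_\tau^\star$ and $V_\tau^\star$ for the optimal policy and its value, and drop the subscript when $\tau=0$. A policy is *$\epsilon$-optimal* if $\|V^\star-V^\pi\|\le\epsilon$. Since entropy lies in $[0,\log|\mathcal A|]$,

$$\|V^\star-V^\pi\|\le\|V_\tau^\star-V_\tau^\pi\|+\tau H\log|\mathcal A|.\tag{2}$$

### 2.2 Algorithm: entropy-regularized NPG with fresh samples

**Algorithm 1.** Start from the uniform policy $\pi_0$. For $t=0,\dots,T-1$:

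1. Draw $N$ new independent samples from each $P(\cdot|s,a)$, and form the empirical kernel $\widehat P_t$.
2. Compute the soft value functions $\widehat Q_t,\widehat V_t$ of $\pi_t$ under $\widehat P_t$.
3. Obtain $\pi_{t+1}$ from (1).

The algorithm uses $NT$ samples per state-action pair. Its *scheduled* version uses predetermined parameters $N_t$, $\eta_t>0$ and $\tau_t\ge0$ in iteration $t$, with $\eta_t\tau_t\le1-\gamma$.

### 2.3 A warm-up example: staying or exiting

The following informal picture explains the exponent five. There are $M$ states. In each, the agent may *stay*, earning a small reward $\rho$ and moving to a uniformly random one of them. It may instead *exit* to a branch of value zero. Staying forever is worth $\rho H$, so we take $\rho\asymp\epsilon/H$.

If the current policy exits with average probability $f$, the Q-value of staying is only
$$\frac{\rho}{1-\gamma+\gamma f}\le\frac\rho f.$$
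Each exit can be designed so that its value, estimated from $n$ samples, has an independent error of order $\sqrt{H^3/n}$. While this error is much larger than $\rho$, a constant fraction of the exits look better than staying. This keeps $f$ of constant order, which in turn keeps the value of staying small. The algorithm is therefore trapped until $n\asymp H^3/\rho^2\asymp H^5/\epsilon^2$.

Resampling is essential here. In a single empirical model, the overestimated exits chosen by the policy also raise the estimated value of staying. A fresh batch evaluates those exits without their earlier errors.

## 3 Main results

### 3.1 Upper bounds

**Theorem 1 (Last-iterate error).** *Suppose $0<\tau\le1/\log|\mathcal A|$ and $1/H\le\beta\le1$. For $p\in(0,1)$, set*
$$L=\log\frac{7|\mathcal S||\mathcal A|T}{p},\qquad \delta=30\sqrt{\frac{H^3L}{N}},$$
*and assume $\delta\le1$. With probability at least $1-p$, Algorithm 1 satisfies*

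$$\|V_\tau^\star-V_\tau^{\pi_T}\|\le5He^{-T/(4H)}+16H\delta\min\Big\{1,\frac{16\beta\delta}{\tau}\Big\}+2\sqrt H\,\delta.\tag{3}$$

The quantity $\delta$ bounds the error of one policy evaluation. The theorem has three consequences.

- **A lower error floor.** For arbitrary errors of size $\delta$, Theorem 2 of Cen et al. gives a floor of order $H^2\delta/\beta$. For the errors of model-based evaluation, the floor is $O(H\delta)$, however small $\tau$ is.
- **No slowdown down to $\beta=1/H$.** The first term in (3) does not depend on $\beta$.
- **Sample complexity for the original MDP.** Given $\epsilon\in(0,1]$, choose
$$\tau=\frac{\epsilon}{4H\log|\mathcal A|},\qquad T=\Big\lceil4H\log\frac{20H}{\epsilon}\Big\rceil,\qquad N=\Big\lceil\frac{C\beta H^5L\log|\mathcal A|}{\epsilon^2}\Big\rceil.$$
For large enough $C$, we have $\delta^2\le\epsilon^2/(4096\,\beta H^2\log|\mathcal A|)$. Each term in (3) is then at most $\epsilon/4$. By (2), $\pi_T$ is $\epsilon$-optimal with probability at least $1-p$, and
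$$NT=\widetilde O\big(\beta H^6/\epsilon^2\big).\tag{4}$$

### 3.2 Matching lower bounds

**Theorem 2 (Lower bounds).** *There are universal constants $c,C,H_0$ with the following property. Let $H\ge H_0$, $\epsilon\in(0,1]$ and $\ell=\log(H/\epsilon)$. There is an MDP, depending only on $\gamma$ and $\epsilon$, with $|\mathcal A|=2$ and $|\mathcal S|\le C(H+\ell^3)$, such that in either case below, with probability at least $0.99$, none of $\pi_0,\dots,\pi_T$ is $\epsilon$-optimal.*

*(a) Algorithm 1 is run with any $\tau>0$, $\beta\in(0,1]$ and $N,T\ge1$ satisfying*
$$NT\le\frac c{\epsilon^2}\Big(H^5+\frac{\beta H^6}{\log H}\Big).$$

*(b) The scheduled version is run with $N_t\ge\max\{H,C\ell^2\}$ for all $t$, and $\sum_{t<T}N_t\le cH^5/\epsilon^2$.*

Part (a) matches (4) up to logarithmic factors throughout $1/H\le\beta\le1$. Smaller values of $\beta$ bring no further gain, so $\eta=(1-\gamma)^2/\tau$ is an optimal learning rate up to logarithmic factors. Part (b) covers temperature annealing, growing batches and geometrically increasing learning rates.

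Since every iterate fails, selecting the best one does not help. The lower bounds extend to larger state and action spaces by adding isolated absorbing states. By (2), they also apply to $\epsilon/2$-optimality in the regularized MDP whenever $\tau\le\epsilon/(2H\log2)$.

## 4 Analysis

### 4.1 Main pillars for the upper bound

Abbreviate $V_t=V_\tau^{\pi_t}$ and $Q_t=Q_\tau^{\pi_t}$, and define
$$e_t=\widehat Q_t-Q_t,\qquad \bar e_t=\widehat V_t-V_t,\qquad \xi_t=\gamma(\widehat P_t-P)\widehat V_t,\qquad k_t=\lambda^{-1}\mathsf{KL}(\pi_t\|\pi_{t+1}).$$
Subtracting the true Bellman equations from the empirical ones gives

$$e_t=\xi_t+\gamma P\bar e_t,\qquad \bar e_t=\langle\pi_t,e_t\rangle=\mathcal R_{\pi_t}\xi_t.\tag{5}$$

The first ingredient is a standard mirror descent identity; compare Cen et al. (2022, Lemma 1) and Lan (2023).

**Lemma 1 (One-step identity).** *For every policy $\pi$,*
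$$\begin{aligned}\langle\pi,\widehat Q_t-\tau\log\pi\rangle-\widehat V_t&=k_t+\frac{1-\beta}{\lambda}\mathsf{KL}(\pi\|\pi_t)-\frac1\lambda\mathsf{KL}(\pi\|\pi_{t+1})\\&=(I-\gamma P_\pi)(V_\tau^\pi-V_t)+\langle\pi-\pi_t,e_t\rangle.\end{aligned}$$

The second ingredient controls the sampling errors. In particular, it bounds their accumulation under $\pi_{t+1}$, although this policy depends on the same samples. Put $\mu=1-1/(4H)$.

**Lemma 2 (Evaluation errors).** *Under the assumptions of Theorem 1, with probability at least $1-p$,*

$$\|e_t\|\le\delta\quad\text{and}\quad\big\|\mathcal R_{\pi_{t+1}}|\xi_t|\big\|\le\delta\qquad\text{for all }t<T,\tag{6}$$

$$\sum_{t<T}\mu^{T-1-t}\langle\pi_t-\pi_\tau^\star,e_t\rangle\le3\sqrt H\,\delta.\tag{7}$$

The bound $\|e_t\|\le\delta$ alone limits the decrease in value during one update to $2H\delta$ (Cen et al., 2022, Lemma 4). With both parts of (6), the factor $H$ disappears, and for small steps the loss is quadratic in $\delta$.

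**Lemma 3 (Horizon-free approximate ascent).** *If (6) holds, then*
$$V_{t+1}-V_t\ge\tfrac12k_t-\omega,\qquad \omega:=2\delta\min\{1,16\lambda\delta\}.$$

These lemmas are proved in Appendix A.

### 4.2 Analysis of the upper bound

Work on the event of Lemma 2. Let
$$\Delta_t=V_\tau^\star-V_t\ge0,\qquad D_t=\lambda^{-1}\mathsf{KL}(\pi_\tau^\star\|\pi_t)\ge0.$$
Then $\Delta_0\le2H$ and $D_0\le\tau\log|\mathcal A|/\beta\le H$.

**Step 1: a weighted average of the gaps.** Lemma 1 with $\pi=\pi_\tau^\star$, combined with Lemma 3, gives

$$(I-\gamma P_{\pi_\tau^\star})\Delta_t\le2(\Delta_t-\Delta_{t+1})+2\omega+(1-\beta)D_t-D_{t+1}+\langle\pi_t-\pi_\tau^\star,e_t\rangle.\tag{8}$$

Let $\Sigma=\sum_{t<T}\mu^{T-1-t}\Delta_t$. The weights sum to at most $4H$, and summation by parts gives

$$\sum_{t<T}\mu^{T-1-t}(\Delta_t-\Delta_{t+1})=\frac{\Sigma}{4H}+\mu^T\Delta_0-\Delta_T.\tag{9}$$

Sum (8) with these weights. Since $1-\beta\le\mu$, the terms involving $D_t$ contribute at most $\mu^TD_0$. Using (7) and (9), we get
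$$(I-\gamma P_{\pi_\tau^\star})\Sigma\le\frac{\Sigma}{2H}+5H\mu^T+8H\omega+3\sqrt H\delta.$$
At a state maximizing $\Sigma$, the left side is at least $\|\Sigma\|/H$. Hence
$$\frac{\|\Sigma\|}{4H}\le\tfrac52H\mu^T+4H\omega+\tfrac32\sqrt H\delta.$$

**Step 2: passing to the last iterate.** By Lemma 3, the left side of (9) is at least $-4H\omega$. Therefore
$$\Delta_T\le\frac{\Sigma}{4H}+2H\mu^T+4H\omega\le5H\mu^T+8H\omega+2\sqrt H\delta.$$
Since $\lambda=\beta/\tau$ and $\mu\le e^{-1/(4H)}$, this proves Theorem 1. ∎

### 4.3 Analysis of the lower bound

**Step 1: a class of instances.** Our MDPs alternate between two kinds of states. A *choice state* has two actions, each leading deterministically to a chance state. A *chance state* has one action and zero reward, and it moves to a possibly random choice state. Set
$$g=\gamma^2,\qquad h=1/(1-g)\in[H/2,H].$$

At choice states, subtract $1/2$ from the rewards and $\log2$ from the entropy. This shifts their values and Q-values by constants, so it changes neither the iterates nor the suboptimality gaps. From now on, their rewards lie in $[-1/2,1/2]$. If $x$ is the chance state following $(s,a)$, the Bellman equations become

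$$Q(s,a)=r(s,a)+g\sum_{s'}P(s'|x)V(s'),\qquad V=\langle\pi,Q\rangle-\tau\,\mathsf{KL}(\pi\|\mathrm{uniform}).\tag{10}$$

Call a choice state *passive* if its two actions have the same reward and the same chance state. The policy at a passive state stays uniform, so it incurs no penalty in (10). Let $\oplus,\odot,\ominus$ be passive states that always return to themselves, with rewards $1/2,0,-1/2$ and values $h/2,0,-h/2$.

**Step 2: the effective sample size.** For $t\ge1$, unrolling the scheduled update shows that

$$\pi_t(a|s)\ge\tfrac12\quad\Longleftrightarrow\quad\sum_{j<t}w_{t,j}\big(\widehat Q_j(s,a)-\widehat Q_j(s,a')\big)\ge0,\tag{11}$$

where $a'$ is the other action. The weights $w_{t,j}\propto\lambda_j\prod_{j<i<t}(1-\beta_i)$ are deterministic and nonnegative, and they sum to one. Define
$$n_t=\Big(\sum_{j<t}w_{t,j}^2/N_j\Big)^{-1}.$$
Cauchy–Schwarz gives $n_t\le\sum_{j<t}N_j$. For constant parameters, with $\alpha=1-\beta$,

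$$\sum_{j<t}w_{t,j}^2=\frac{\beta(1+\alpha^t)}{(1+\alpha)(1-\alpha^t)}\ge\frac\beta2,\qquad\text{so}\qquad n_t\le\min\Big\{NT,\frac{2N}\beta\Big\}.\tag{12}$$

**Step 3: three obstacles.** Say that an MDP *defeats* a run if, with probability at least $0.99$, none of $\pi_0,\dots,\pi_T$ is $\epsilon$-optimal. In the next three lemmas, $H\ge H_0$, $T\le e^{6\ell}$ and $N_\star=\max\{H,C_2\ell^2\}$. Each MDP depends only on $\gamma$ and $\epsilon$. The proofs are in Appendix B.

The first lemma makes the warm-up example rigorous.

**Lemma 4 (Noise).** *An MDP with $O(\ell)$ states defeats every scheduled run in which all $N_t\ge N_\star$ and $\max_{1\le t\le T}n_t\le c_1H^5/\epsilon^2$.*

**Lemma 5 (Bias).** *An MDP with $O(\ell^3)$ states defeats every run with a constant batch size $N<N_\star$.*

**Lemma 6 (Depth).** *An MDP with $O(H)$ states defeats every run with $T\le c_2H/\log H$.*

**Step 4: putting the pieces together.** Take the disjoint union of the three MDPs. The algorithm acts separately on each component. If $c\le1/2$, both cases of Theorem 2 have $T\le H^6/\epsilon^2\le e^{6\ell}$.

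Part (b) follows from Lemma 4 and $n_t\le\sum_jN_j$.

For part (a), Lemmas 5 and 6 let us assume that $N\ge N_\star$ and $T>c_2H/\log H$. If $NT\le2cH^5/\epsilon^2$, then (12) gives $n_t\le2cH^5/\epsilon^2$. Otherwise the hypothesis gives $NT\le2c\beta H^6/(\epsilon^2\log H)$, and (12) yields
$$n_t\le\frac{2N}{\beta}\le\frac{4c}{c_2}\cdot\frac{H^5}{\epsilon^2}.$$
For small enough $c$, Lemma 4 applies in both cases. This proves Theorem 2. ∎

## 5 Discussions

The $H^8$ bound for SPI with fresh samples can be improved by exactly two powers of $H$. Tuning the learning rate removes a third. The remaining factor $H^2$ above the minimax rate is a property of the algorithm. Several questions remain.

- *Other schedules.* Our lower bounds concern uniform initialization and predetermined parameters. The term $\beta H^6$ is proved only for constant parameters. For $\beta<1/H$ we prove only a lower bound.
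- *Common action sets.* The hard instance uses single-action states. Duplicating those actions and sampling the copies independently would add entropy fluctuations that our proof does not cover.
- *Partial reuse.* One empirical model permits the exponent three, while complete resampling forces five. It would be useful to know how much data a critic must retain to close this gap.

## A Proofs of the lemmas for the upper bound

### A.1 Proof of Lemma 1

By (1), the difference $\widehat Q_t-\tau\log\pi_t-\lambda^{-1}\log(\pi_{t+1}/\pi_t)$ depends only on the state. Averaging under $\pi_t$ shows that it equals $\widehat V_t+k_t$. Now average under $\pi$ and subtract $\tau\mathsf{KL}(\pi\|\pi_t)$. Since $\lambda^{-1}-\tau=(1-\beta)/\lambda$, this gives the first equality.

The second follows from $\bar e_t=\langle\pi_t,e_t\rangle$ and
$$\langle\pi,Q_t-\tau\log\pi\rangle=V_\tau^\pi-\gamma P_\pi(V_\tau^\pi-V_t).\qquad∎$$

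### A.2 Proof of Lemma 2

Put $\nu=\sqrt{L/N}$, so that $H^{3/2}\nu=\delta/30\le1/30$. Both $V_t$ and $\widehat V_t$ take values in $[0,2H]$. For any such function $U$, let
$$\mathrm{sd}_U(s,a)=\gamma\sqrt{\mathrm{Var}_{P(\cdot|s,a)}(U)}\le H.$$

**Step 1: total variance.** We use a one-sided form of the variance bound of Azar et al. (2013):

$$0\le U\le2H,\quad U\le3+\gamma P_\pi U\qquad\Longrightarrow\qquad\mathcal R_\pi\mathrm{sd}_U\le4H^{3/2}.\tag{13}$$

The hypotheses imply $U^2-(\gamma P_\pi U)^2\le12H$. Jensen's inequality then gives
$$\langle\pi,\mathrm{sd}_U^2\rangle\le\gamma P_\pi U^2-(\gamma P_\pi U)^2\le12H-(I-\gamma P_\pi)U^2.$$
Thus $\mathcal R_\pi\mathrm{sd}_U^2\le12H^2$, and Cauchy–Schwarz yields (13).

**Step 2: entrywise concentration.** Split $\xi_t=\xi_t'+\xi_t''$, where
$$\xi_t'=\gamma(\widehat P_t-P)V_t,\qquad\xi_t''=\gamma(\widehat P_t-P)\bar e_t.$$
We claim that, outside an event of probability $6|\mathcal S||\mathcal A|Te^{-L}$, for all $t<T$,

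$$|\xi_t'|\le2\nu\,\mathrm{sd}_{V_t}+2H\nu^2,\qquad|\xi_t''|\le5\nu\|e_t\|.\tag{14}$$

Fix $t$ and $(s,a)$, and condition on the earlier iterations. The first bound is Bernstein's inequality, and it fails with probability at most $2e^{-L}$.

For the second, we use a leave-one-out argument in the manner of Agarwal et al. (2020). Let $U^\theta$ solve the empirical Bellman equations of $\pi_t$, with the equation for $Q(s,a)$ replaced by $Q(s,a)=\theta$. Then $U^\theta=U^0+\theta\phi$, where $\phi\in[0,1]^{\mathcal S}$ is the discounted probability of reaching $(s,a)$. Neither $U^0$ nor $\phi$ depends on the current samples at $(s,a)$.

Since $\widehat V_t=U^{\widehat Q_t(s,a)}$, we have
$$\bar e_t=W+e_t(s,a)\phi,\qquad W:=U^{Q_t(s,a)}-V_t,\qquad\|W\|\le2\|e_t\|.$$
The vector $W$ is also independent of those samples. Apply Hoeffding's inequality to $W$ and to $\phi$. Except with probability $4e^{-L}$,
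$$|\xi_t''(s,a)|\le\sqrt2\,\nu\,(\|W\|+\|e_t\|)\le5\nu\|e_t\|.$$
A union bound proves (14).

**Step 3: proof of (6).** Apply (13) to $(V_t,\pi_t)$. With (14), this gives $\|\xi_t'\|\le4H\nu$ and $\mathcal R_{\pi_t}|\xi_t'|\le10H^{3/2}\nu$. By (5),
$$\|e_t\|\le14H^{3/2}\nu+5H\nu\|e_t\|.$$
As $5H\nu\le1/6$, we obtain $\|e_t\|\le\delta$. It follows that $\|\xi_t\|\le4H\nu+5\nu\le1$.

Lemma 1 with $\pi=\pi_{t+1}$ now shows that
$$\widehat V_t\le\langle\pi_{t+1},\widehat Q_t-\tau\log\pi_{t+1}\rangle\le3+\gamma P_{\pi_{t+1}}\widehat V_t,$$
where we used $\widehat Q_t=r+\xi_t+\gamma P\widehat V_t$. The deterministic bound (13) therefore applies to $(\widehat V_t,\pi_{t+1})$. Since $\mathrm{sd}_{V_t}\le\mathrm{sd}_{\widehat V_t}+\delta$, (14) gives $|\xi_t|\le2\nu\,\mathrm{sd}_{\widehat V_t}+8\nu$. Hence
$$\mathcal R_{\pi_{t+1}}|\xi_t|\le16H^{3/2}\nu\le\delta.$$

**Step 4: proof of (7).** By (5), $e_t=\mathcal G_t\xi_t$, where $\mathcal G_tu=u+\gamma P\mathcal R_{\pi_t}u$. This linear map is nonnegative and is determined by the earlier iterations. It satisfies $\mathcal G_t1=H$ and $\mathcal G_t\mathrm{sd}_{V_t}\le5H^{3/2}$.

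The terms $\xi_t''$ thus contribute at most $4H\cdot2H\cdot5\nu\delta\le2\sqrt H\delta$ to (7).

At a fixed state, $\langle\pi_t-\pi_\tau^\star,\mathcal G_t\xi_t'\rangle$ equals $\sum_xb_t(x)\xi_t'(x)$, a sum over state-action pairs. Its coefficients are determined by the earlier iterations and obey
$$\sum_x|b_t(x)|\le2H,\qquad\sum_x|b_t(x)|\,\mathrm{sd}_{V_t}(x)\le10H^{3/2}.$$
Reveal the samples one at a time. The weighted sum of these terms is a martingale with increments at most $b=4H^2/N$ and total conditional variance at most $v=400H^4/N$. By the inequality of Freedman (1975), except with probability $e^{-L}$, it is at most
$$\sqrt{2vL}+\tfrac23bL\le30H^2\nu=\sqrt H\delta.$$
A union bound over states proves (7). The total failure probability is at most $7|\mathcal S||\mathcal A|Te^{-L}=p$. ∎

### A.3 Proof of Lemma 3

Drop the index $t$ from $e,\bar e,\xi,k$. Write $\pi=\pi_t$, $\pi'=\pi_{t+1}$ and $d=\langle\pi'-\pi,e\rangle$. Lemma 1 gives

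$$V_{t+1}-V_t\ge(I-\gamma P_{\pi'})^{-1}(k-d).\tag{15}$$

By (5), $d=\langle\pi',\xi\rangle-(I-\gamma P_{\pi'})\bar e$. Hence (6) gives $(I-\gamma P_{\pi'})^{-1}d\le2\delta$. Also $(I-\gamma P_{\pi'})^{-1}k\ge k$, because $k\ge0$. Thus $V_{t+1}-V_t\ge k-2\delta$, which settles the case $16\lambda\delta\ge1$.

Now suppose $16\lambda\delta<1$. Let $f=e-\bar e$ and $m=\langle\pi',f^2\rangle$. Then $\langle\pi,f\rangle=0$, $\langle\pi',f\rangle=d$ and $|f|\le2\delta$. For $\theta=\pm4\lambda$, the variational formula for KL divergence gives
$$\lambda k\ge-\log\langle\pi',\exp(-\theta f)\rangle\ge\theta d-\theta^2m.$$
The last step uses $\log y\le y-1$ and $\exp(x)\le1+x+x^2$ for $|x|\le1$. Consequently,

$$|d|\le k/4+4\lambda m.\tag{16}$$

We bound $m$ by a telescoping expression. From (5),
$$e^2=(\gamma P\bar e)^2+\xi\,(e+\gamma P\bar e)\le\gamma P\bar e^2+2\delta|\xi|.$$
Therefore
$$m=\langle\pi',e^2\rangle-\bar e^2-2\bar ed\le B+2\delta|d|,\qquad B:=2\delta\langle\pi',|\xi|\rangle-(I-\gamma P_{\pi'})\bar e^2.$$
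Substituting into (16) and using $8\lambda\delta\le1/2$ yields $|d|\le k/2+8\lambda B$. By (6), $(I-\gamma P_{\pi'})^{-1}B\le2\delta^2$. Now (15) gives
$$V_{t+1}-V_t\ge k/2-16\lambda\delta^2\ge k/2-\omega.\qquad∎$$

## B Proofs of the lemmas for the lower bound

We use the conventions of Section 4.3 and take $H_0$ large enough that $g\ge1/2$. The slowly absorbing states below are adapted from the hard instance of Azar et al. (2013).

### B.1 Proof of Lemma 4

Let $M=\lceil C_1\ell\rceil$ and $\rho=2\epsilon/h$. Besides $\oplus$ and $\ominus$, there are choice states $s_1,\dots,s_M$ and passive states $u_1,\dots,u_M$.

- The state $u_i$ has reward $0$. Its chance state moves to each of $\oplus$ and $\ominus$ with probability $1/(2h)$, and returns to $u_i$ otherwise.
- At $s_i$, the action *exit* has reward $0$ and leads to the chance state of $u_i$.
- At $s_i$, the action *stay* has reward $\rho$ and leads to a common chance state, the *hub*. The hub moves uniformly to $s_1,\dots,s_M$.

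The true Q-value of exiting is $0$, while $V^\star(s_i)\ge\rho h=2\epsilon$.

**Step 1: the estimated exit values.** Let $Y_{t,i}=\widehat Q_t(s_i,\text{exit})$. Let $K_+$ and $K_-$ count the transitions to $\oplus$ and $\ominus$ among the $N_t$ samples at the chance state of $u_i$, and put $K=K_++K_-$. Solving (10) gives
$$Y_{t,i}=\frac{gh^2}{2}\cdot\frac{K_+-K_-}{N_t+ghK}.$$
These variables are symmetric, independent over $(t,i)$, and unaffected by the policy. Given $K$, the numerator $K_+-K_-$ is a sum of $K$ independent signs. The conditional variance of $Y_{t,i}$ is
$$v(K)=\frac{g^2h^4K}{4(N_t+ghK)^2}\le\frac{h^3}{N_t},$$
where we used $(a+b)^2\ge4ab$. Hence

$$\mathbb E\exp(\theta Y_{t,i})\le\exp\big(\theta^2h^3/(2N_t)\big)\qquad\text{for all }\theta\in\mathbb R.\tag{17}$$

The count $K$ is binomial with mean $\kappa=N_t/h\ge1$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P(\kappa/2\le K\le16\kappa)\ge\tfrac18-\tfrac1{16}.$$
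On this event, $v(K)$ is at least a constant multiple of $h^3/N_t$. Thus $\mathbb EY_{t,i}^2\ge ch^3/N_t$.

Define $X_{t,i}=\sum_{j<t}w_{t,j}Y_{j,i}$ and $\sigma_t^2=h^3/n_t$. Then $\mathbb EX_{t,i}^2\ge c\sigma_t^2$, and (17) implies $\mathbb EX_{t,i}^4\le16\sigma_t^4$. By symmetry and Paley–Zygmund applied to $X_{t,i}^2$, there is a universal $c_0\in(0,1)$ such that

$$\mathbb P(X_{t,i}\ge c_0\sigma_t)\ge c_0.\tag{18}$$

Choose $c_1=c_0^4/2^{15}$. The assumption on $n_t$ then gives

$$8\rho/c_0\le c_0\sigma_t/2.\tag{19}$$

**Step 2: the estimated value of staying.** Let $y_{t,i}=\pi_t(\text{exit}\,|s_i)$, and let $\hat p_{t,i}$ be the empirical transition probabilities of the hub. The value $S_t=\widehat Q_t(s_i,\text{stay})$ does not depend on $i$. Dropping the KL penalty in (10) gives
$$S_t\le\rho+g\sum_i\hat p_{t,i}\big[(1-y_{t,i})S_t+y_{t,i}Y_{t,i}\big],$$
or equivalently

$$S_t\le\frac{\rho+g\sum_i\hat p_{t,i}y_{t,i}Y_{t,i}}{1-g+g\sum_i\hat p_{t,i}y_{t,i}}.\tag{20}$$

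Let $E_t$ be the event that $M^{-1}\sum_iy_{t,i}\ge c_0/4$. Let $F_t$ be the event that every $\hat p_{t,i}$ lies in $[1/(2M),2/M]$. On $E_t\cap F_t$, the denominator in (20) is at least $c_0/8$.

Let $a_{t,i}$ be the coefficient of $Y_{t,i}$ in (20) on this event, and zero otherwise. Then $0\le a_{t,i}\le16/(c_0M)$. These coefficients depend only on earlier iterations and on the current samples at the hub. They are therefore independent of $(Y_{t,i})_i$, because the samples are fresh. Set
$$Z_t=\sum_{j<t}w_{t,j}\sum_ia_{j,i}Y_{j,i}.$$
Successive conditioning with (17) shows that $Z_t$ is sub-Gaussian with variance proxy $256\sigma_t^2/(c_0^2M)$.

**Step 3: an event of high probability.** For each $t$, we have three estimates.

- The bound $Z_t\le c_0\sigma_t/2$ fails with probability at most $\exp(-c_0^4M/2048)$.
- At least $c_0M/2$ indices satisfy $X_{t,i}\ge c_0\sigma_t$, except with probability $\exp(-c_0^2M/2)$. This follows from (18), independence over $i$, and Hoeffding's inequality.
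- The event $F_t$ fails with probability at most $2M\exp(-N_\star/(8M))$, by Chernoff's bound.

Recall that $T\le e^{6\ell}$. Taking first $C_1$ and then $C_2$ large, all these events hold throughout the run with probability at least $0.99$.

**Step 4: the algorithm stays trapped.** On this event, we prove $E_t$ by induction. The uniform policy satisfies $E_0$. If $E_j$ holds for all $j<t$, then (19) and (20) give
$$\sum_{j<t}w_{t,j}S_j\le8\rho/c_0+Z_t\le c_0\sigma_t.$$
By (11), at least $c_0M/2$ indices have $y_{t,i}\ge1/2$. This proves $E_t$.

In the true unregularized MDP, $E_t$ implies
$$V^{\pi_t}(s_i)\le Q^{\pi_t}(s_i,\text{stay})=\frac{\rho}{1-g+gM^{-1}\sum_{i'}y_{t,i'}}\le\frac{4\rho}{c_0}<\epsilon,$$
provided $h>8/c_0$. Since $V^\star(s_i)\ge2\epsilon$, no iterate is $\epsilon$-optimal. ∎

### B.2 Proof of Lemma 5

Let $u$ be a passive state with reward $1/2$. Its chance state moves to $\odot$ with probability $1/h$, and returns to $u$ otherwise. If $K$ of the $N$ samples move to $\odot$, the empirical value of $u$ is $F(x)$, where
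$$F(x)=\frac{h/2}{1+gx},\qquad x=\frac{hK}{N},\qquad\mathbb Ex=1.$$
The true value is $F(1)$.

Add a choice state $s$ with two actions. The *risky* action has the reward and chance state of $u$. The *safe* action has the reward and chance state of a passive state that always returns to itself and has value $F(1)+3\epsilon$. Its reward is admissible for large $H$. A policy that takes the risky action with probability at least $1/2$ is not $\epsilon$-optimal. The MDP consists of $\lceil C_3\ell^3\rceil$ copies of this construction.

We first bound the bias $b=\mathbb EF(x)-F(1)$ from below. Direct calculation gives
$$F(x)-F(1)-F'(1)(x-1)=\frac h2\cdot\frac{g^2(x-1)^2}{(1+g)^2(1+gx)}\ge\frac h{18}\cdot\frac{(x-1)^2}{1+x}.$$
The binomial moments satisfy $v:=\mathbb E(x-1)^2=(h-1)/N$ and $\mathbb E(x-1)^3\le vh/N$. By Cauchy–Schwarz,
$$\mathbb E\frac{(x-1)^2}{1+x}\ge\frac{v^2}{\mathbb E[(x-1)^2(1+x)]}\ge\frac{h-1}{2N+h}.$$
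For $N<N_\star$, this gives $b\ge cH/\ell^2$. Since $H/\epsilon=e^\ell$, we have $b\ge6\epsilon$ once $H_0$ is large.

For $t\ge1$, the weighted average of the risky estimates in (11) lies in $[0,h/2]$ and has mean $F(1)+b$. It is therefore at least $F(1)+3\epsilon$ with probability at least
$$\frac{2(b-3\epsilon)}h\ge\frac bh\ge\frac c{\ell^2}.$$
The copies are independent. So the probability that no copy takes the risky action with probability at least $1/2$ is at most $e^{-cC_3\ell}$. For large $C_3$, a union bound over $t\le e^{6\ell}$ completes the proof, since the uniform policy $\pi_0$ also fails. ∎

### B.3 Proof of Lemma 6

We use a chain similar to that of Johnson et al. (2023). The choice states are $1,\dots,n$, where $n=\lfloor h/4\rfloor$, and state $0$ is $\oplus$. At state $i$, *advancing* has reward $-1/2$ and leads to $i-1$. *Quitting* has reward $0$ and leads to $\odot$. All transitions are deterministic, so evaluation is exact.

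Let $m=\lceil\log_2h\rceil$. We prove by induction on $t$ that

$$\pi_t(\text{advance}\,|i)\le\tfrac12\ \ \text{for }i>tm,\qquad V^{\pi_t}(i)\le\tfrac12\ \ \text{for }i\ge(t+1)m.\tag{21}$$

The first statement holds at $t=0$. Whenever it holds, $V^{\pi_t}(i)\le\frac12\max\{V^{\pi_t}(i-1),0\}$ for $i>tm$. All values are at most $h/2$, so the second statement follows.

Now suppose (21) holds up to time $t$. Under (10), soft values are at most unregularized values. For $j\le t$ and $i>(t+1)m$, we thus have
$$\widehat Q_j(i,\text{advance})\le-\tfrac12+\tfrac g2<0=\widehat Q_j(i,\text{quit}).$$
By (11), the first statement holds at time $t+1$.

Finally, always advancing shows that
$$V^\star(n)\ge-\frac n2+\frac{g^nh}2\ge\frac h2-n\ge\frac h4.$$
Whenever $(t+1)m\le n$, the gap at state $n$ is at least $h/4-1/2>\epsilon$. For small $c_2$ and large $H_0$, this covers every $t\le c_2H/\log H$. ∎
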